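\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\La}{\Lambda}
\newcommand{\G}{\Gamma}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\spn}{span}

\title{On the Matrix-Parameter Pencil Problem:\\
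Schubert Problems and Pole Placement as Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix-parameter pencil problem asks for all $p$-dimensional subspaces of $\CC^{p+q}$ at which several rectangular linear pencils lose rank by prescribed amounts. For $p=1$ it contains the multiparameter matrix pencil problem, the multiparameter eigenvalue problem and the search for low rank matrices in a matrix space. For general $p$ it contains all Schubert problems on Grassmannians and pole placement by static output feedback. We inflate the problem by tensor products and deflate it by the invariants of $SL_p$, which gives one explicit matrix that is linear in the data. When there is one more condition than there are unknowns, this matrix is square and, unless it is empty, it is singular exactly when the problem has a solution. When there are as many conditions as unknowns and the generic number $D$ of solutions is positive, every instance with finitely many solutions is equivalent to a joint eigenvalue problem for commuting $D\times D$ matrices given by a closed formula. There are no spurious eigenvalues, and multiplicities are preserved. In particular, we obtain in this way all complex gains that assign a given characteristic polynomial to a nondegenerate, minimal, strictly proper system with $q$ inputs, $p$ outputs and $pq$ states. For the low rank problem, the commuting matrices are quotients of generalized Kronecker determinants. An algorithm and two examples are given.
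\end{abstract}

\section{Notation}\label{sec:notation}
All spaces are complex. We write $\otimes$ for the Kronecker (tensor) product, $\vect(A)$ for the stacked columns of $A$, $\nul A$ for the dimension of its null space, and $V^*$ for the dual of $V$. We put $x_1\wedge\cdots\wedge x_j=\sum_\sigma\operatorname{sgn}(\sigma)\,x_{\sigma(1)}\otimes\cdots\otimes x_{\sigma(j)}$. A partition is an integer sequence $\mu=(\mu_1\ge\cdots\ge\mu_\nu\ge0)$, with $\mu_{\nu+1}=0$ and $|\mu|=\sum_j\mu_j$. An index $j$ is a \emph{corner} of $\mu$ if $\mu_j>\mu_{j+1}$, and then $\mu\setminus j$ is obtained by lowering $\mu_j$ by one. A property is \emph{generic} if it holds outside a proper algebraic subset.

The \emph{joint eigenvalues} of commuting matrices $T_a$ are the tuples of corresponding diagonal entries in a simultaneous triangular form. They correspond to the linear factors of $\det(tI-\sum_a\xi_aT_a)$, so as a multiset they depend continuously on the commuting family. The standard facts from representation theory that we use by name can be found in \cite{FH}.

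\section{Introduction}
The multiparameter matrix pencil problem (MPP) is to solve
\begin{equation}\label{eq:mpp}
(\lambda_0A_0+\cdots+\lambda_qA_q)x=0,\qquad \lambda\ne0,\quad x\ne0,
\end{equation}
for given $A_i\in\CC^{m\times n}$. When $m=n+q-1$ it generically has $\binom{n+q-1}{q}$ solutions \cite{BSS}. In \cite{GAJ}, Gungah, Alsubaie and Jaimoukha treat $q=2$ by inflating \eqref{eq:mpp} with Kronecker products and deflating the result by its symmetries. Under a rank assumption they obtain commuting matrices whose order is the number of solutions. Generic problems with more parameters are treated in \cite{Als,HKP}, and a homotopy method is given in \cite{PV}. The model for these reductions is Atkinson's theory \cite{Atk} of the multiparameter eigenvalue (MEV) problem, which has $q$ square pencils.

Two kinds of problem lie outside this theory. In the first, the rank must drop by more than one; the study of such pencils is proposed in \cite[Section~2]{BSS}. In the second, the parameter is a matrix or a subspace. The main example in control is pole placement by a static output feedback gain $K\in\CC^{q\times p}$. It can be written as an MEV problem in the $pq$ entries of $K$, but for $p,q\ge2$ that problem is always singular, and its operator determinants have order $p^{pq}$. In \cite{BB} pole placement was recognized as a Schubert problem, and its solutions were counted. For $p=q=4$ there are $24024$ of them, whereas $4^{16}>4\cdot10^9$.

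Schubert problems can be solved by homotopy methods \cite{HSS} or by Macaulay-type matrices in Pl\"ucker coordinates \cite{BPT}. Commuting multiplication matrices exist for any finite polynomial system, so the issue is whether they can be written down directly, as in Atkinson's theory. For flags that osculate a rational normal curve this was achieved in \cite{MTV} through the Gaudin model; see also \cite{KP}. For generic flags, it is shown in \cite{Bel}, and for quivers in \cite{DSW}, that the solutions give a basis of a space of invariants. To our knowledge, no closed formula for commuting matrices has been available for arbitrary flags or for general control systems.

In this paper we give such a formula for a problem that contains all of the above. Section~\ref{sec:problem} states the problem. Section~\ref{sec:deflation} inflates and deflates it to a matrix $\cM$ that is linear in the data. Section~\ref{sec:resultant} shows that, with one condition too many, $\cM$ is square and, if nonempty, decides solvability. Section~\ref{sec:square} contains the main result, Theorem~\ref{thm:main}. If there are as many conditions as unknowns, the generic number $D$ of solutions is positive, and the given instance has finitely many solutions, then they are the joint eigenvalues of the $D\times D$ blocks of the matrix \eqref{eq:T}. Section~\ref{sec:poles} applies this to pole placement for nondegenerate systems with $pq$ states, including repeated poles. Section~\ref{sec:lowrank} extends the Kronecker determinants of \cite{GAJ} to an arbitrary drop in rank. Section~\ref{sec:examples} gives an algorithm and examples, and Section~\ref{sec:conclusions} concludes.

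Several of our tools are borrowed. We use the flags of Kempf and Laksov \cite{KL}, and the method of extracting a determinantal resultant from a suitably twisted Koszul complex \cite{GKZ,WZ}. Related linear complexes appear in \cite{Sam}. Passing from a resultant matrix to an eigenvalue problem by a Schur complement is classical, and is done for the MEV problem in \cite{BFMT}. The new ingredient is a twist that leaves only two terms on every Grassmannian, together with the explicit matrices to which it leads.

\section{The Matrix-Parameter Pencil Problem}\label{sec:problem}
Fix $p,q\ge1$ and let $N=p+q$. A \emph{pencil} is a matrix $A=[A_1\ \cdots\ A_N]$ with blocks in $\CC^{m\times n}$. Its value at $\La\in\CC^{N\times p}$ is
\[
A(\La)=A(\La\otimes I_n)\in\CC^{m\times\nu},\qquad \nu=pn.
\]
Let $\mu\neq0$ be a partition with at most $\nu$ nonzero parts, and put $e_j=\nu-j+\mu_j$, so that $e_1>\cdots>e_\nu\ge0$. A pencil of \emph{type} $\mu$ has $e_1$ rows, and $A_{[j]}$ denotes its first $e_j$ rows. It imposes the condition
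\begin{equation}\label{eq:cond}
\nul A_{[j]}(\La)\ge j,\qquad j=1,\ldots,\nu.
\end{equation}

\begin{problem}\label{prob}
Let $A^{(1)},\ldots,A^{(\ell)}$ be pencils with block widths $n_1,\ldots,n_\ell$ and types $\mu^{(1)},\ldots,\mu^{(\ell)}$. Find all $\La\in\CC^{N\times p}$ of rank $p$ that satisfy \eqref{eq:cond} for every pencil. We call these the \emph{eigenvalues}, and we identify $\La$ with $\La g$ for $g\in GL_p$.
\end{problem}

There are $pq$ unknowns, and the number of conditions is
\[
r=|\mu^{(1)}|+\cdots+|\mu^{(\ell)}|.
\]
We write $\cA$ for the vector space of all data $(A^{(1)},\ldots,A^{(\ell)})$ with the given widths and types, and $\nu_i$, $e_{ij}$ for the numbers $\nu$, $e_j$ of the $i$th pencil.

\begin{remark}\label{rem:cases}
If $j$ is not a corner, the $j$th inequality in \eqref{eq:cond} follows from the next one, or is trivial if $j=\nu$. So only the $A_{[j]}$ at corners matter. The remaining rows also play no part in the matrices constructed below, and may be omitted. Three cases are of particular interest.
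\begin{enumerate}
\item If $\mu$ has $k$ nonzero parts, all equal to $k'$, then \eqref{eq:cond} says that a $(\nu-k+k')\times\nu$ matrix has nullity at least $k$. For $p=\ell=k=1$ this is the MPP \eqref{eq:mpp}.
\item If $p=1$, $\ell=q$ and all types are $(1)$, we have the MEV problem.
\item If $n=1$, $\mu_1\le q$ and $A$ has full row rank, the null spaces of the $A_{[j]}$ form an arbitrary flag with dimensions $q+j-\mu_j$. Then \eqref{eq:cond} is the Schubert condition $\mu$ on the range of $\La$. Hence every Schubert problem on a Grassmannian is an instance of Problem~\ref{prob}.
\end{enumerate}
\end{remark}

The role of an eigenvector is played by a flag.

\begin{lemma}\label{lem:flag}
Condition \eqref{eq:cond} holds if and only if there is a nonsingular $X=[x_1\ \cdots\ x_\nu]$ with
\begin{equation}\label{eq:flag}
A_{[j]}(\La)x_h=0,\qquad 1\le h\le j\le\nu.
\end{equation}
In that case, the number of possible flags $\spn(x_1)\subset\spn(x_1,x_2)\subset\cdots$ is one or infinite.
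\end{lemma}
\begin{proof}
Clearly \eqref{eq:flag} implies \eqref{eq:cond}. The null spaces of the $A_{[j]}(\La)$ increase with $j$. Under \eqref{eq:cond} we can therefore take for $x_j$ any vector of the $j$th null space outside $\spn(x_1,\ldots,x_{j-1})$. The flag is unique if all inequalities in \eqref{eq:cond} are equalities. Otherwise some step offers infinitely many subspaces.
\end{proof}

\section{Inflation and Deflation Scheme}\label{sec:deflation}
For nonsingular $X=[x_1\ \cdots\ x_\nu]$ define
\[
z_\mu(X)=(x_1\wedge\cdots\wedge x_\nu)^{\otimes\mu_\nu}\otimes\cdots\otimes(x_1\wedge x_2)^{\otimes(\mu_2-\mu_3)}\otimes x_1^{\otimes(\mu_1-\mu_2)},
\]
and let $\cS_\mu$ be the span of these tensors. It is the irreducible $GL_\nu$-module of highest weight $\mu$. For $\mu=(2)$, the $z_\mu(X)$ are the strongly decomposable vectors of \cite{GAJ}. By Pieri's rule, for each corner $j$ there is a nonzero $GL_\nu$-equivariant map
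\[
\iota_j:\cS_\mu\to\cS_{\mu\setminus j}\otimes\CC^\nu,
\]
unique up to a scalar, which we fix. If $\mu$ has only one corner, $\iota_j$ is the inclusion.

\begin{lemma}\label{lem:pieri}
We have $\iota_jz_\mu(X)\in\cS_{\mu\setminus j}\otimes\spn(x_1,\ldots,x_j)$.
\end{lemma}
\begin{proof}
By equivariance we may take $X=I$. The coefficient of $x_h$ in $\iota_jz_\mu(I)$ has weight $\mu-\epsilon_h$, where $\epsilon_h$ is the $h$th unit vector. For $h>j$ this exceeds the highest weight $\mu-\epsilon_j$ of $\cS_{\mu\setminus j}$ by a positive root, so the coefficient is zero.
\end{proof}

Let $\cX=\cS_{\mu^{(1)}}\otimes\cdots\otimes\cS_{\mu^{(\ell)}}$. For a corner $j$ of $\mu^{(i)}$, let $\cX_{ij}$ be the same product with $\mu^{(i)}$ replaced by $\mu^{(i)}\setminus j$, and let $\iota_{ij}:\cX\to\cX_{ij}\otimes\CC^{\nu_i}$ apply $\iota_j$ to the $i$th factor. The \emph{inflated operator} is the linear map
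\[
\partial:\cX\otimes\CC^{N\times p}\to\bigoplus_{i,j}\cX_{ij}\otimes\CC^{e_{ij}},\qquad
\partial(z\otimes\La)=\Bigl(\bigl(I\otimes A^{(i)}_{[j]}(\La)\bigr)\iota_{ij}z\Bigr)_{i,j}.
\]
If $\La$ is an eigenvalue and $X^{(i)}$ satisfies \eqref{eq:flag} for the $i$th pencil, we call $z=\bigotimes_iz_{\mu^{(i)}}(X^{(i)})$ an \emph{eigentensor} of $\La$. Lemma~\ref{lem:pieri} gives
\begin{equation}\label{eq:inflated}
\partial(z\otimes\La)=0.
\end{equation}

We deflate by removing the freedom to choose a basis of the range of $\La$. Let $g\in GL_p$ act on $\CC^{\nu_i}$ by $g\otimes I_{n_i}$, on $\CC^{N\times p}$ by $\La\mapsto\La g^{-1}$, and trivially on $\CC^{e_{ij}}$. Since $A(\La g^{-1})(g\otimes I_n)=A(\La)$, the map $\partial$ is equivariant. For a module $\cZ$, let $\cZ^\circ$ be the subspace fixed by $SL_p$, and let $\Pi:\cZ\to\cZ^\circ$ be the projection given by averaging over $SU(p)$. It commutes with equivariant maps. Invariant functionals on $\cZ$ factor through $\Pi$, so they form the dual of $\cZ^\circ$. The \emph{deflated operator} is the restriction of $\partial$,
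\begin{equation}\label{eq:M}
\cM:(\cX\otimes\CC^{N\times p})^\circ\to\bigoplus_{i,j}\cX_{ij}^\circ\otimes\CC^{e_{ij}}.
\end{equation}
These spaces do not depend on the data. In fixed bases, the entries of $\cM$ are linear forms on $\cA$.

\section{Solvability when $r=pq+1$}\label{sec:resultant}
We first express Problem~\ref{prob} as the vanishing of a section of a vector bundle. Let $\bF$ be the smooth projective variety whose points consist of a $p$-dimensional subspace $S\subset\CC^N$ and, for each $i$, a complete flag
\[
V^{(i)}_1\subset\cdots\subset V^{(i)}_{\nu_i}=S\otimes\CC^{n_i}.
\]
The same letters denote the tautological bundles. A point is represented by $(\La,X^{(1)},\ldots,X^{(\ell)})$, where $S$ is the range of $\La$ and $V_h^{(i)}$ is spanned by the first $h$ columns of $(\La\otimes I)X^{(i)}$. For a row index $a$ of $A^{(i)}$, let $h_i(a)=\max\{j:a\le e_{ij}\}$. Put
\[
\cE=\bigoplus_{i,a}\bigl(V^{(i)}_{h_i(a)}\bigr)^*,\qquad
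L=(\det S)^{q}\otimes\bigotimes_{i,h}\bigl(\det V_h^{(i)}\bigr)^{-(\mu^{(i)}_h-\mu^{(i)}_{h+1})}.
\]
Restricting row $a$ of $A^{(i)}$ to $V^{(i)}_{h_i(a)}$ defines a section $\sigma_A$ of $\cE$, whose zeros are the points satisfying \eqref{eq:flag} for every pencil. The rank of $\cE$ is $R=\sum_{i}\sum_{j=1}^{\nu_i}e_{ij}=\sum_i\binom{\nu_i}{2}+r$, so
\[
R-\dim\bF=r-pq.
\]
The sections $\sigma_A$ generate $\cE$. Hence $\bI=\{(A,\zeta)\in\cA\times\bF:\sigma_A(\zeta)=0\}$ is a vector bundle over $\bF$. It is smooth and irreducible, its projection to $\cA$ is proper, and
\begin{equation}\label{eq:dimI}
\dim\bI=\dim\cA-(r-pq).
\end{equation}

We need one case of Bott's theorem \cite[Chapter~4]{Wey}. Here $\mathbb S_\alpha$ is the Schur functor of $\alpha$.

\begin{lemma}[Bott]\label{lem:bott}
Let $\pi$ be the Grassmann bundle of rank $a$ subbundles $V$ of a bundle $W$ of rank $a+b$, and let $\alpha=(\alpha_1,\ldots,\alpha_a)$ be a partition. Then $\mathbb S_\alpha V^*\otimes(\det V)^b$ has no higher direct images under $\pi$. Its direct image is $\mathbb S_{(\alpha_1-b,\ldots,\alpha_a-b)}W^*$ if $\alpha_a\ge b$, and is zero otherwise.
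\end{lemma}

Indeed, the weight $(\alpha_1-b,\ldots,\alpha_a-b,0,\ldots,0)$ is dominant if $\alpha_a\ge b$. Otherwise, adding $(a+b-1,\ldots,1,0)$ produces the entry $\alpha_a$ twice.

\begin{lemma}\label{lem:vanish}
For every $t\geq 0$, the bundle $L\otimes\bigwedge^t\cE^*$ on $\bF$ has no higher cohomology. If $t>r-pq$, it has no nonzero sections either.
\end{lemma}
\begin{proof}
For a pencil of type $\mu$, the bundle $V_h^*$ occurs in $\cE$ exactly $e_h-e_{h+1}=\mu_h-\mu_{h+1}+1$ times if $h<\nu$, and $\mu_\nu$ times if $h=\nu$. Since $\bigwedge^t\cE^*\cong\bigwedge^{R-t}\cE\otimes\det\cE^*$, it follows that
\[
L\otimes{\textstyle\bigwedge^t}\cE^*\cong{\textstyle\bigwedge^{R-t}}\cE\otimes(\det S)^q\otimes\bigotimes_i\bigotimes_{h<\nu_i}\det V_h^{(i)}.
\]
Call a bundle \emph{polynomial of degree $d$} if it is a direct sum of tensor products of Schur functors of dual tautological bundles, each product having total degree $d$. The factor $\bigwedge^{R-t}\cE$ is polynomial of degree $R-t$.

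For each $i$, forget $V_1^{(i)},V_2^{(i)},\ldots,V^{(i)}_{\nu_i-1}$ in this order, and at the end forget $S$. The step that forgets $V_h^{(i)}$ is the Grassmann bundle of hyperplanes in $V^{(i)}_{h+1}$. The factors involving $V_h^{(i)}$ are one copy of $\det V_h^{(i)}$ and a product of Schur functors of its dual, which is a direct sum of Schur functors. By Lemma~\ref{lem:bott} with $b=1$ and the projection formula, there are no higher direct images. In the direct image, the factor $\det V_h^{(i)}$ is gone and the degree of the polynomial factor has dropped by $h$, the dimension of the fibre.

Before the last step the polynomial factor involves only $S^*$, because $V^{(i)}_{\nu_i}=S^{\oplus n_i}$. Lemma~\ref{lem:bott} applies again, now with $b=q$, and lowers the degree by $pq$. By the Leray spectral sequence there is no higher cohomology, and the sections form a sum of Schur functors of $(\CC^N)^*$ of degree $R-t-\dim\bF=r-pq-t$. This sum is empty if the degree is negative.
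\end{proof}

\begin{lemma}\label{lem:sections}
The sections of $L$ are the $SL_p$-invariant polynomials $f(\La,z)$ that are linear in $z\in\cX$ and homogeneous of degree $r-pq$ in $\La$. Such a section is evaluated at a point of $\bF$ by setting $z=\bigotimes_iz_{\mu^{(i)}}(X^{(i)})$. If $r=pq+1$, then the contraction with $\sigma_A$,
\begin{equation}\label{eq:contraction}
H^0(\bF,L\otimes\cE^*)\to H^0(\bF,L),
\end{equation}
is the transpose of $\cM$.
\end{lemma}
\begin{proof}
First fix $\La$ and consider one pencil. On the variety of complete flags in $\CC^\nu$, let $L_\alpha=\bigotimes_j(V_j/V_{j-1})^{-\alpha_j}$. By the Borel--Weil theorem, $H^0(L_\alpha)=\cS_\alpha^*$ for a partition $\alpha$, with evaluation at $z_\alpha(X)$, and $H^0(L_\alpha)=0$ if $\alpha$ is not nonincreasing. We claim that, for $h=h(a)$,
\begin{equation}\label{eq:F1}
H^0(L_\mu\otimes V_h)=\bigoplus_{j\le h,\ j\text{ a corner}}\cS_{\mu\setminus j}^*.
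\end{equation}
By Lemma~\ref{lem:pieri}, each $\varphi\in\cS^*_{\mu\setminus j}$ gives a section $X\mapsto(\varphi\otimes I)\iota_jz_\mu(X)$. These are nonzero equivariant maps from pairwise nonisomorphic irreducible modules, so the right side embeds in the left. Conversely, $L_\mu\otimes V_h$ has a filtration with quotients $L_{\mu-\epsilon_j}$, $j\le h$, and only the corners contribute sections. (If $h=\nu$, then $a\le\mu_\nu$, so $\nu$ is a corner.) This bounds the dimension from above and proves \eqref{eq:F1}.

Now $j\le h_i(a)$ if and only if $a\le e_{ij}$. By the K\"unneth formula, the sections of $L$ and of $L\otimes\cE^*$ on the fibre over $\La$ are therefore $\cX^*$ and $\bigoplus_{i,j}(\cX_{ij}\otimes\CC^{e_{ij}})^*$. By the formula for the sections in \eqref{eq:F1}, contraction sends an element $\varphi$ of the latter space to $z\mapsto\varphi(\partial(z\otimes\La))$.

Next let $\La$ vary. Let $\cZ$ be $\cX$ or $\cX_{ij}\otimes\CC^{e_{ij}}$, on which $cI_p$ acts by $c^d$ with $d=r$ or $d=r-1$, respectively. Because of the factor $(\det S)^q$, a global section is a function $f(\La,z)$, linear in $z\in\cZ$ and regular where $\La$ has rank $p$, such that
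\[
f(\La g^{-1},gz)=(\det g)^qf(\La,z),\qquad g\in GL_p.
\]
The matrices of lower rank have codimension $q+1\ge2$, so $f$ is a polynomial. The displayed condition says that it is $SL_p$-invariant and homogeneous of degree $d-pq$ in $\La$. This proves the first assertion. If $r=pq+1$, the two degrees are $1$ and $0$. The spaces in \eqref{eq:contraction} are then dual to those in \eqref{eq:M}, and the map is $\varphi\mapsto\varphi\circ\partial$.
\end{proof}

\begin{theorem}\label{thm:resultant}
Let $r=pq+1$. Then $\cM$ is square. If its order is positive, then Problem~\ref{prob} has a solution if and only if $\det\cM=0$, and the solvable data form an irreducible hypersurface in $\cA$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:flag}, the set $\nabla$ of solvable data is the image of $\bI$. It is closed and irreducible, and $\nabla\ne\cA$ by \eqref{eq:dimI}. For $A\notin\nabla$, the section $\sigma_A$ has no zeros, so the Koszul complex
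\begin{equation}\label{eq:koszul}
0\to L\otimes{\textstyle\bigwedge^R}\cE^*\to\cdots\to L\otimes\cE^*\to L\to0
\end{equation}
is exact. By Lemma~\ref{lem:vanish} it remains exact on global sections, and only the last two terms can have nonzero sections. So $\cM$ is square and nonsingular, by Lemma~\ref{lem:sections}.

If the order is positive, $\det\cM$ is thus a nonzero form of positive degree on $\cA$. Its zero set is a hypersurface contained in the proper irreducible variety $\nabla$, and hence equals $\nabla$.
\end{proof}

\section{The Solution when $r=pq$}\label{sec:square}
Throughout this section $r=pq$ and $D=\dim\cX^\circ$. We begin with generic data. For Schubert problems the next lemma is due to Belkale \cite{Bel}, and a version for quivers is in \cite{DSW}.

\begin{lemma}\label{lem:generic}
For generic data, Problem~\ref{prob} has exactly $D$ eigenvalues. If $z_1,\ldots,z_D$ are corresponding eigentensors, then $\Pi z_1,\ldots,\Pi z_D$ is a basis of $\cX^\circ$.
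\end{lemma}
\begin{proof}
By \eqref{eq:dimI} and generic smoothness, the zero scheme $Z$ of $\sigma_A$ is finite and reduced for generic $A$. By Lemma~\ref{lem:flag} its points correspond bijectively to the eigenvalues. The complex \eqref{eq:koszul} now resolves $L|_Z$, and by Lemma~\ref{lem:vanish} all its terms other than $L$ have zero cohomology. Hence $H^0(\bF,L)\to H^0(Z,L|_Z)$ is bijective. By Lemma~\ref{lem:sections}, this map evaluates the functionals on $\cX^\circ$ at the vectors $\Pi z_\alpha$.
\end{proof}

Let $B\in\CC^{p\times N}$ and append it to the problem as a pencil of width one and type $(1)$. This adds the condition $\det B\La=0$. By Theorem~\ref{thm:resultant}, the deflated operator of the enlarged problem is square. It acts on $(\cX\otimes\CC^p\otimes\CC^{N\times p})^\circ$ and has the form
\begin{equation}\label{eq:MB}
\cM_B=\begin{bmatrix}\cL\\(B\otimes I_D)\,\cC\end{bmatrix},
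\end{equation}
where $\cL$ and $\cC$ are the restrictions of the equivariant maps
\[
z\otimes v\otimes\La\mapsto\partial(z\otimes\La)\otimes v
\qquad\text{and}\qquad
z\otimes v\otimes\La\mapsto\La v\otimes z.
\]
Thus $\cL$ is linear in the data, and $\cC$ is a constant map into $\CC^N\otimes\cX^\circ$. If $\cM_B$ is nonsingular, define
\begin{equation}\label{eq:T}
T=\cC\,\cM_B^{-1}\begin{bmatrix}0\\I_{pD}\end{bmatrix}
=\begin{bmatrix}T_{11}&\cdots&T_{1p}\\\vdots&&\vdots\\T_{N1}&\cdots&T_{Np}\end{bmatrix},\qquad T_{ab}\in\CC^{D\times D}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $r=pq$ and $D>0$. For arbitrary data, Problem~\ref{prob} has at least one eigenvalue. Furthermore:
\begin{enumerate}
\item $\cM_B$ is nonsingular if and only if $B\La$ is nonsingular for every eigenvalue $\La$. Such a $B$ exists if and only if there are finitely many eigenvalues, and then a generic $B$ has this property.
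\item If $\cM_B$ is nonsingular, the matrices $T_{ab}$ commute. Their joint eigenvalues $(\La_{ab})$ are exactly the eigenvalues of Problem~\ref{prob}, normalized by $B\La=I_p$.
\item In that case, the multiplicity of a joint eigenvalue is the number of eigenvalues into which it splits under a small generic perturbation of the data.
\end{enumerate}
\end{theorem}
\begin{proof}
The image of $\bI$ in $\cA$ is closed, and it is dense by Lemma~\ref{lem:generic}. So an eigenvalue always exists. The order of $\cM_B$ is at least $pD>0$, so the first equivalence in Part~1 follows from Theorem~\ref{thm:resultant}. If there are finitely many eigenvalues, then $\det B\La\ne0$ for all of them when $B$ is generic. The converse will follow from Part~2.

Fix $B$ and let $\mathcal O\subset\cA$ be the open set where $\cM_B$ is nonsingular. For data in $\mathcal O$, let $\La$ be an eigenvalue with $B\La=I_p$, let $z$ be an eigentensor, and put $y=\Pi z$. For $v\in\CC^p$ let $u=\Pi(z\otimes v\otimes\La)$. Since $\Pi$ commutes with equivariant maps, \eqref{eq:inflated} gives
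\[
\cL u=0,\qquad \cC u=\La v\otimes y,\qquad \cM_Bu=\begin{bmatrix}0\\v\otimes y\end{bmatrix}.
\]
Hence $T(v\otimes y)=\La v\otimes y$ for all $v$, that is,
\begin{equation}\label{eq:eig}
T_{ab}\,y=\La_{ab}\,y\qquad\text{for all }a,b.
\end{equation}
For generic data the $D$ vectors $y$ form a basis by Lemma~\ref{lem:generic}. So Part~2 holds for generic data, with all multiplicities equal to one.

The $T_{ab}$ are continuous on $\mathcal O$, and generic data are dense there. So the $T_{ab}$ commute throughout $\mathcal O$. Each joint eigenvalue is a limit of normalized eigenvalues of generic problems, and it is an eigenvalue because \eqref{eq:cond} is a closed condition. Conversely, let $\La$ be an eigenvalue for $A\in\mathcal O$, and lift it to $(A,\zeta)\in\bI$. The part of $\bI$ that lies over generic data is a nonempty Zariski open subset of an irreducible variety, so it is dense in the usual topology. Hence $\La$ is a limit of joint eigenvalues for data tending to $A$, and so is a joint eigenvalue for $A$. This proves Part~2. Part~3 follows from the continuity of the multiset of joint eigenvalues.
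\end{proof}

\begin{remark}\label{rem:size}
For the two-parameter MPP, $\cL$ is, up to the order of the factors, the map of the same name used in \cite[Section~6]{GAJ} to prove commutativity. In general the order of $\cM_B$ is $pD+\sum_{i,j}e_{ij}\dim(\cX_{ij}\otimes\CC^p)^\circ$. It equals $(pq+1)pD$ when $p=1$ (count columns) and when all types are $(1)$ (count rows).
\end{remark}

\section{Pole Placement by Static Output Feedback}\label{sec:poles}
Let $r=pq\ge2$ and consider the $r$ conditions $\det\Phi_i\La=0$, where $\Phi_i\in\CC^{p\times N}$. Let $\rho=(q,\ldots,q)$ and $\rho^+=(q+1,q,\ldots,q)$, each with $p$ parts. By Schur--Weyl duality, $\cX^\circ=((\CC^p)^{\otimes r})^\circ$ is the irreducible module of shape $\rho$ of the symmetric group $\mathfrak S_r$. Thus
\[
D=(pq)!\prod_{i=0}^{p-1}\frac{i!}{(q+i)!}.
\]

In this case $\cM_B$ can be written without forming any tensors. Take a basis $v_\theta$ indexed by the standard Young tableaux $\theta$ of shape $\rho^+$. The \emph{content} of a box is its column index minus its row index. In Young's seminormal form \cite{Ram}, the transposition $(i,i+1)$ acts by
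\[
W_iv_\theta=d^{-1}v_\theta+(1+d^{-1})v_{\theta'}.
\]
Here $d$ is the content of the box of $i+1$ minus that of $i$, the tableau $\theta'$ is $\theta$ with $i$ and $i+1$ exchanged, and $v_{\theta'}=0$ if $\theta'$ is not standard. Let $R_{r+1}$ be the matrix that selects the $D$ coordinates for which $r+1$ is in the first row, and put
\[
R_i=R_{i+1}W_i,\qquad i=r,\ldots,1.
\]

\begin{lemma}\label{lem:young}
With $\Phi_{r+1}=B$, and in suitable bases,
\begin{equation}\label{eq:young}
\cM_B=\begin{bmatrix}\Phi_1\otimes R_1\\\vdots\\\Phi_{r+1}\otimes R_{r+1}\end{bmatrix},\qquad \cC=I_N\otimes R_{r+1}.
\end{equation}
\end{lemma}
\begin{proof}
The domain of $\cM_B$ is $\CC^N\otimes\mathcal H$, where $\mathcal H=((\CC^p)^{\otimes(r+1)}\otimes(\CC^p)^*)^\circ$. Let $c_i$ contract the $i$th factor with $(\CC^p)^*$. Then the $i$th block of $\cM_B$ is $\Phi_i\otimes c_i$, and $\cC=I_N\otimes c_{r+1}$. By Schur--Weyl duality $\mathcal H$ is the irreducible $\mathfrak S_{r+1}$-module of shape $\rho^+$, so it has a basis $v_\theta$ as above, and $c_i=c_{i+1}W_i$.

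The map $c_{r+1}$ is $\mathfrak S_r$-equivariant. It is nonzero, since it sends $y\otimes I_p$ to $py$ for $y\in\cX^\circ$. The selected $v_\theta$ span the $\mathfrak S_r$-module of shape $\rho$, and the others, if any, span an irreducible module of a different shape. By Schur's lemma, $c_{r+1}$ annihilates the latter and maps the former to a basis of $\cX^\circ$. In this basis $c_{r+1}=R_{r+1}$.
\end{proof}

Now let $(F,G,H)$ be a minimal state space system with $r=pq$ states, $q$ inputs and $p$ outputs. Take a polynomial factorization $H(sI-F)^{-1}G=P(s)^{-1}Q(s)$ with $\det P(s)=\det(sI-F)$ \cite{Kai}, and put
\[
\Phi(s)=[\,P(s)\ \ {-Q(s)}\,],\qquad B=[\,I_p\ \ 0\,].
\]
For a gain $K\in\CC^{q\times p}$, the closed loop characteristic polynomial is
\[
\chi_K(s)=\det(sI-F-GKH)=\det\left(\Phi(s)\begin{bmatrix}I_p\\K\end{bmatrix}\right).
\]
The system is \emph{nondegenerate} if there is no $\La$ of rank $p$ for which $\det\Phi(s)\La$ vanishes identically. Generic systems with $pq$ states are nondegenerate \cite{BB}.

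\begin{theorem}\label{thm:poles}
Let the system be as above, let $\psi(s)=\prod_{i=1}^r(s-s_i)$, and form \eqref{eq:young} with $\Phi_i=\Phi(s_i)$ for $i\le r$.
\begin{enumerate}
\item We have $\det\cM_B=c\prod_{i<j\le r}(s_j-s_i)^D$, where $c$ does not depend on the $s_i$. The system is nondegenerate if and only if $c\ne0$.
\item If the system is nondegenerate and the $s_i$ are distinct, the complex gains with $\chi_K=\psi$ are exactly the joint eigenvalues $(K_{ab})$ of the commuting matrices $T_{p+a,b}$.
\item There is a $D\times D$ polynomial matrix $E(s_1,\ldots,s_r)$, depending only on $p$ and $q$, with the following property. For a nondegenerate system, the entries of the commuting matrices $E^{-1}T_{p+a,b}E$ are polynomials in the coefficients of $\psi$. For every monic $\psi$ of degree $r$, their joint eigenvalues are exactly the complex gains with $\chi_K=\psi$.
\end{enumerate}
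\end{theorem}
\begin{proof}
1. Let $\widehat\cM(\mathbf s)$ be the matrix in \eqref{eq:young} with $\Phi_i=\Phi(s_i)$ for all $i\le r+1$. The group $\mathfrak S_{r+1}$ acts on its domain $\cU_1$ and on its codomain $\cU_2=\bigoplus_i\CC^p\otimes(\bigotimes_{j\ne i}\CC^p)^\circ$ by permuting the indices, and
\begin{equation}\label{eq:equiv}
\widehat\cM(\tau\mathbf s)\,\tau=\tau\,\widehat\cM(\mathbf s)
\end{equation}
for every transposition $\tau=(i,j)$. Both spaces have dimension $(r+1)pD$.

By Frobenius' formula, the trace of a transposition on the irreducible module of shape $\alpha$ is the dimension times the sum of the contents, divided by $\binom{|\alpha|}{2}$. The contents of $\rho$ and $\rho^+$ sum to $r(q-p)/2$ and $r(q-p)/2+q$. Since $\tau$ preserves $r-1$ summands of $\cU_2$ and exchanges the other two, its traces on $\cU_1$ and $\cU_2$ are
\[
pD(q-p)+2D\qquad\text{and}\qquad pD(q-p).
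\]
So the dimension of its $(-1)$-eigenspace is larger by $D$ in $\cU_2$ than in $\cU_1$.

Put $\delta=s_j-s_i$. For $k=1,2$, let $J_k$ act on $\cU_k$ by $1$ on the $(+1)$-eigenspace and by $\delta$ on the $(-1)$-eigenspace. By \eqref{eq:equiv}, the block of $\widehat\cM$ from the $(+1)$- to the $(-1)$-eigenspace is divisible by $\delta$. Hence $J_2^{-1}\widehat\cM J_1$ is a polynomial matrix, with determinant $\delta^{-D}\det\widehat\cM$. It follows that $\det\widehat\cM$ is divisible by $\prod_{i<j\le r+1}(s_j-s_i)^D$, which has degree $rD$ in each variable.

On the other hand, replacing $\Phi_i$ by $g\Phi_i$ multiplies the determinant by $(\det g)^D$, and $P(s)^{-1}\Phi(s)\to B$ as $s\to\infty$. So $\det\widehat\cM$ has degree at most $rD$ in each variable, and is therefore a constant $c$ times the above product. For the same reason, its coefficient of $s_{r+1}^{rD}$ is $\det\cM_B$. This gives the stated formula.

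Finally, $\det\Phi(s)\La$ has degree at most $r$, and its coefficient of $s^r$ is $\det B\La$. So it vanishes identically if and only if $\det B\La=0$ and it vanishes at $r$ given distinct points. By Theorem~\ref{thm:resultant}, such a $\La$ of rank $p$ exists if and only if $c=0$.

2. This follows from Part~1 and Theorem~\ref{thm:main}, since $\chi_K$ is monic of degree $r$.

3. Call a polynomial map $y:\CC^r\to\cX^\circ$ a \emph{covariant} if $y(\tau\mathbf s)=\tau y(\mathbf s)$ for all transpositions $\tau\in\mathfrak S_r$. By Chevalley's theorem \cite{Che}, the covariants form a free module of rank $D$ over the symmetric polynomials. Let the columns of $E$ be a basis. At a point with distinct coordinates, interpolation and averaging give a covariant with any prescribed value, so $E$ is nonsingular there.

Let $y$ be a covariant, let $v\in\CC^p$, and put $w=(0,v\otimes y)\in\cU_2$. By Part~1, the only possible factors in the denominator of $\cM_B^{-1}w$ are the differences $\delta=s_j-s_i$ with $i<j\le r$. For each of these, $\cM_B$ also satisfies \eqref{eq:equiv}, and
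\[
\cM_B^{-1}w=J_1\,(J_2^{-1}\cM_BJ_1)^{-1}\,J_2^{-1}w.
\]
Here $J_2^{-1}w$ is polynomial because $y$ is a covariant, and $J_2^{-1}\cM_BJ_1$ is a polynomial matrix whose determinant $\delta^{-D}\det\cM_B$ is prime to $\delta$. Hence $\cM_B^{-1}w$ is polynomial. By equivariance, each $T_{ab}$ therefore maps covariants to covariants. So the entries of $E^{-1}T_{ab}E$ are symmetric polynomials in the $s_i$, that is, polynomials in the coefficients of $\psi$.

By Part~2 and continuity, these matrices commute for every $\psi$, and each joint eigenvalue $K$ satisfies $\chi_K=\psi$. Conversely, the gains for which $\chi_K$ has distinct roots form a nonempty Zariski open subset of $\CC^{q\times p}$. Every gain is a limit of these, and so is a joint eigenvalue for $\psi=\chi_K$.
\end{proof}

\section{Kronecker Determinants for the Low Rank Problem}\label{sec:lowrank}
For a single pencil with $p=1$ and a single rank condition, the matrix $\cM_B$ can be bypassed. Let $A_0,\ldots,A_r\in\CC^{m\times n}$, and look for $\lambda\ne0$ such that $\nul\sum_j\lambda_jA_j\ge k$. We assume that
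\[
1\le k\le n,\qquad k'=m-n+k\ge1,\qquad r=kk'\ge2.
\]
For $X\in\CC^{n\times k}$ and $Y\in\CC^{m\times k'}$, let $z(X)$ and $w(Y)$ be the coordinate vectors of $(x_1\wedge\cdots\wedge x_k)^{\otimes k'}$ and $(y_1\wedge\cdots\wedge y_{k'})^{\otimes k}$ in bases of the spaces that such tensors span. Since $n-k=m-k'$, Weyl's formula shows that both spaces have dimension
\[
D=\prod_{a=1}^{k}\prod_{b=1}^{k'}\frac{n-k+a+b-1}{a+b-1}.
\]
Define the \emph{Kronecker determinant} $\G(A_1,\ldots,A_r)\in\CC^{D\times D}$ by
\begin{equation}\label{eq:Gamma}
w(Y)^T\,\G(A_1,\ldots,A_r)\,z(X)=\det\bigl[\,\vect(Y^TA_1X)\ \cdots\ \vect(Y^TA_rX)\,\bigr].
\end{equation}
Replacing $(X,Y)$ by $(Xg,Yg')$ multiplies the right side by $(\det g)^{k'}(\det g')^k$. By the first fundamental theorem of invariant theory, it is a form of degrees $k'$ and $k$ in the maximal minors of $X$ and $Y$. So $\G$ exists and is unique. It is multilinear and alternating in the $A_j$. Put $\G_j=(-1)^j\G(A_0,\ldots,A_{j-1},A_{j+1},\ldots,A_r)$.

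\begin{theorem}\label{thm:lowrank}
Under the above assumptions:
\begin{enumerate}
\item $\G(A_1,\ldots,A_r)$ is singular if and only if $\nul\sum_{j=1}^r\lambda_jA_j\ge k$ for some $(\lambda_1,\ldots,\lambda_r)\ne0$.
\item For $B=[\beta_0\ \cdots\ \beta_r]\ne0$, the matrix $\G_B=\sum_j\beta_j\G_j$ is nonsingular if and only if $\cM_B$ is. In that case the commuting matrices of Theorem~\ref{thm:main} are $\G_B^{-1}\G_0,\ldots,\G_B^{-1}\G_r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $A(\lambda)=\sum_{j=0}^r\lambda_jA_j$. If $A(\lambda)X=0$, then $\sum_j\lambda_j\vect(Y^TA_jX)=0$ for all $Y$. Cramer's rule gives the first of the relations
\begin{equation}\label{eq:cramer}
(\lambda_i\G_j-\lambda_j\G_i)z(X)=0,\qquad w(Y)^T(\lambda_i\G_j-\lambda_j\G_i)=0.
\end{equation}
The second holds in the same way if $Y^TA(\lambda)=0$.

1. We first show that $\det\G_0$ is not identically zero. Consider the points of $\bI$ at which $\lambda_0\ne0$, $\nul A(\lambda)=k$ and $w(Y)^T\G_0z(X)\ne0$, where $X$ and $Y$ are bases of the right and left null spaces. They form an open set. It is nonempty: take $\lambda=(1,0,\ldots,0)$, $\nul A_0=k$, and $A_1,\ldots,A_r$ such that the $Y^TA_jX$ are independent. Its complement has dimension less than $\dim\cA$, so for generic data all $D$ eigenvalues have these properties. If $z_\alpha,w_\alpha$ are the corresponding vectors, then \eqref{eq:cramer} gives $w_\alpha^T\G_0z_{\alpha'}=0$ for $\alpha\ne\alpha'$. So the $D\times D$ matrix $(w_\alpha^T\G_0z_{\alpha'})$ is diagonal and nonsingular, and $\G_0$ is nonsingular.

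By Theorem~\ref{thm:resultant} with $p=1$ and $q=r-1$, the tuples $(A_1,\ldots,A_r)$ that admit a combination of nullity at least $k$ form the zero set of an irreducible polynomial $f$. For such a tuple, \eqref{eq:Gamma} gives $\G z(X)=0$ for some $X$ of rank $k$. So $f$ divides $\det\G$.

Take $A_0,\ldots,A_r$ with exactly $D$ eigenvalues. After a linear change of parameters, the $D$ ratios $\lambda_0/\lambda_1$ are finite, nonzero and distinct. The polynomial $t\mapsto f(A_1+tA_0,A_2,\ldots,A_r)$ vanishes at these ratios but not at $t=0$. Hence $f$ has degree at least $D$ in $A_1$, and by symmetry in each $A_j$. Since $\det\G$ has degree $D$ in each $A_j$, it is a nonzero constant multiple of $f$.

2. As $\G$ is multilinear and alternating, $\G_B$ is a nonzero multiple of $\G(A(b_1),\ldots,A(b_r))$, where $b_1,\ldots,b_r$ is a basis of the null space of $B$. The equivalence now follows from Part~1 and Theorem~\ref{thm:main}. Let $T_0,\ldots,T_r$ be the blocks of \eqref{eq:T}. For an eigenvalue with $B\lambda=1$, equations \eqref{eq:eig} and \eqref{eq:cramer} give $\G_BT_jz(X)=\lambda_j\G_Bz(X)=\G_jz(X)$. By Lemma~\ref{lem:generic}, $\G_BT_j=\G_j$ for generic data, and by continuity this holds whenever $\cM_B$ is nonsingular.
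\end{proof}

\begin{remark}
For $k=1$, the right side of \eqref{eq:Gamma} is $(y_1\otimes\cdots\otimes y_r)^T\Delta_0\,x^{\otimes r}$, where $\Delta_0$ is the Kronecker commutator of $A_1,\ldots,A_r$. We then recover, up to bases, the matrices of \cite{Als,GAJ,HKP}. For general $k$, the polynomial $f$ is the Chow form of a determinantal variety, studied in \cite{Bus}. The existence of some $D\times D$ determinantal formula for it follows from \cite{BRW} and \cite{ES}. Theorem~\ref{thm:lowrank} supplies the explicit matrix \eqref{eq:Gamma}.
\end{remark}

\section{Solution Algorithm and Examples}\label{sec:examples}
\begin{algorithm}
The input is an instance of Problem~\ref{prob} with $r=pq$ and $D>0$.
\begin{enumerate}
\item Choose $B\in\CC^{p\times N}$ at random from a Gaussian distribution. Form $\cM_B$ and $\cC$ from \eqref{eq:MB}, or from \eqref{eq:young} if all pencils have width one and type $(1)$.
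\item If $\cM_B$ is singular, stop. With probability one, there are infinitely many eigenvalues.
\item Solve one linear system with $pD$ right-hand sides to obtain $T$ in \eqref{eq:T}.
\item Compute a joint Schur form of the $T_{ab}$. Each diagonal position gives an eigenvalue $\La$.
\end{enumerate}
\end{algorithm}

For pole placement with $p=q=3$, the linear system has order $1260$ and the eigenvalue problem has order $42$. The singular operator determinants of the MEV formulation have order $19683$.

\subsection{Example 1}
We find the lines that meet four given lines in projective $3$-space, so $p=q=D=2$. Order the tableaux of shape $(3,2)$ by their first rows $125,135,123,124,134$. Then $R_5=[\,I_2\ \ 0\,]$ and, up to row scalings that do not affect $T$,
\begin{align*}
R_4&=\begin{bmatrix}1&0&0&1&0\\0&1&0&0&1\end{bmatrix},&
R_3&=\begin{bmatrix}3&0&2&1&0\\0&-1&0&0&1\end{bmatrix},\\
R_2&=\begin{bmatrix}-3&9&4&-1&3\\-1&-1&0&1&1\end{bmatrix},&
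R_1&=\begin{bmatrix}-3&-9&4&-1&-3\\-1&1&0&1&-1\end{bmatrix}.
\end{align*}
Take $\Phi_1=[\,Z\ \ I\,]$, $\Phi_2=[\,I\ \ I\,]$, $\Phi_3=[\,0\ \ I\,]$ and $\Phi_4=[\,I\ \ 0\,]$, with
\[
Z=-\begin{bmatrix}3&4\\2&3\end{bmatrix},\qquad B=\begin{bmatrix}0&1&0&0\\0&0&0&1\end{bmatrix}.
\]
The null space of $\cL$ consists of the $U=[u_1\ \cdots\ u_5]\in\CC^{4\times5}$ with $\Phi_iUR_i^T=0$ for $i\le4$. Elimination shows that $u_1$ is free and $u_2=\bigl(I_2\otimes(Z+I)^{-1}(Z-I)\bigr)u_1$. This gives
\[
T_{11}=T_{32}=\begin{bmatrix}0&1\\2&0\end{bmatrix},\qquad T_{21}=T_{42}=I_2,
\]
and the other blocks are zero. The two eigenvalues are
\[
\La=\begin{bmatrix}\kappa&1&0&0\\0&0&\kappa&1\end{bmatrix}^T,\qquad\kappa=\pm\sqrt2.
\]
Each $\Phi_i\La$ is indeed singular; for $i=1$ this is because $[\kappa\ \ 1]^T$ is an eigenvector of $Z$.

\subsection{Example 2}
Let $m=n=3$ and $k=k'=2$, so that $r=4$ and $D=6$. Let $A_1,A_2,A_3$ be the standard basis of the skew-symmetric matrices and let $A_4=\operatorname{diag}(a,b,c)$. The maximal minors of $X$ and $Y$ are, up to sign, the entries of $\xi=x_1\times x_2$ and $\eta=y_1\times y_2$. The right side of \eqref{eq:Gamma} is $\pm(\xi\times\eta)^TA_4(\xi\times\eta)$. In the coordinates $\xi_1^2,\xi_2^2,\xi_3^2,\xi_2\xi_3,\xi_1\xi_3,\xi_1\xi_2$, and likewise for $\eta$,
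\[
\G=\pm\operatorname{diag}\left(\begin{bmatrix}0&c&b\\c&0&a\\b&a&0\end{bmatrix},-2a,-2b,-2c\right),\qquad\det\G=-16(abc)^2.
\]
So a nontrivial combination of rank at most one exists exactly when $A_4$ is singular. This agrees with the fact that a complex symmetric matrix is the symmetric part of some $uv^T$ exactly when its rank is at most two.

\section{Conclusions}\label{sec:conclusions}
We have extended the reduction of multiparameter pencils to commuting matrices to subspace-valued parameters and to arbitrary Schubert rank conditions. With one condition too many, a single determinant decides solvability, provided the matrix is nonempty (Theorem~\ref{thm:resultant}). With as many conditions as unknowns and a positive generic count $D$, every instance with finitely many solutions is an explicit joint eigenvalue problem of order $D$ (Theorem~\ref{thm:main}). This gives all pole placing complex gains for nondegenerate systems with $pq$ states (Theorem~\ref{thm:poles}) and Kronecker determinants for the low rank problem (Theorem~\ref{thm:lowrank}).

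All results are for exact arithmetic. The numerical stability of \eqref{eq:T}, a bound on the order of $\cM_B$ in terms of $D$ beyond the cases in Remark~\ref{rem:size}, and dynamic output feedback are left for future work.

\end{document}
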